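# Bayesian vs. Case-Based Reasoning without Open-Mindedness: An Exact Criterion for Stationary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa, Samuelson and Schmeidler show, in a finite-horizon model of induction, that credence moves from Bayesian to case-based hypotheses if the prior is within a polynomial factor of uniform. Keeping their other assumptions, we determine when this happens for an arbitrary stationary prior. Outside cyclic histories, which repeat one block many times, it happens if and only if the prior gives probability zero to each member of a special class of zero-entropy laws. Every atomless prior over ergodic laws passes this test, as does every mixture of stationary Markov chains. The exception for cyclic histories cannot be narrowed, and the original theorem is a special case of our result. We also characterize the non-periodic states at which a stationary prior keeps a share of the credence. Finally, the same test, applied to a stationary data generating process, determines whether all priors give way in probability outside cyclic histories.

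## 1 Introduction

A reasoner may predict the future by updating a prior, or by looking for similar cases in her past. If she does both, and discards whatever the data refute, then the data will determine how much each method counts. It is natural to ask what a prior must look like in order to survive this process.

Gilboa, Samuelson and Schmeidler [10], henceforth GSS, built a model in which the question can be posed. Their main theorem states that Bayesian hypotheses become negligible relative to case-based ones, at every history, provided the reasoner is *open minded*: no state may be more than polynomially more likely than another. The journal version [11] moves to an infinite horizon and allows more general case-based weights, but retains a polynomial bound of this kind. In both versions an exponentially small Bayesian weight is compared with a polynomially small case-based weight. Gayer and Gilboa [9] study the related contest between theories and analogies, and find that theories prevail when reality is simple.

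Open-mindedness excludes the priors that are normally used for learning. A reasoner who thinks that a coin may be biased already violates it. Nor can the comparison of exponential with polynomial rates be extended to all such priors, since many of them lose weight only polynomially.

This paper replaces open-mindedness with a weaker assumption that admits every stationary prior. Within the finite-horizon model of [10], and under its other two assumptions, we obtain three results.

First, we give a necessary and sufficient condition for a stationary prior to give way to case-based reasoning on all non-cyclic histories (Theorem 1). The prior must not attach positive probability to any single law from a class that we call repetitive. The theorem makes no probabilistic assumption about the data, and it contains the GSS theorem. Second, we characterize the non-periodic states at which a stationary prior keeps a share of the credence (Theorem 2). It can take over completely only at periodic states. Third, we drop all restrictions on the prior and let the data come from a stationary process. The condition of Theorem 1, now imposed on that process, is necessary and sufficient for every prior to give way in probability on non-cyclic histories (Theorem 3).

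The proofs adapt arguments from symbolic dynamics that go back to Boshernitzan [1, 2]. Section 2 illustrates the results, Section 3 describes the setting, and Section 4 states the theorems. Section 5 explains what is borrowed from earlier work and why the finite horizon matters. Proofs are in Section 6.

## 2 An Example

In each period a comet is either visible ($y_t=1$) or not ($y_t=0$). It is visible when the fractional part of $\xi+t\theta$ lies in $[0,\theta)$, where $\theta$ is its frequency and $\xi$ its phase. Suppose that in fact $\theta=(\sqrt5-1)/2$. Three reasoners observe the comet for $T$ periods. Each divides her credence between a prior and analogies with past periods. As we will see, the analogies that bear on any one late period have total weight of order $1/T$.

The first reasoner knows $\theta$ and has a uniform prior on $\xi$. Her first $n$ observations are determined by which of $n+1$ arcs contains $\xi$. Each arc has length at least $1/(3n)$, because $|j\theta-k|\ge 1/(3j)$ for all integers $j\geq 1$ and $k$. Her prior therefore keeps pace with her analogies forever.

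The second reasoner has an atomless prior on $\theta$, concentrated as tightly as we please around the truth. Theorem 1 implies that her analogies eventually overwhelm this prior. (The theorem applies because the comet's record never repeats a block four times in succession; see Mignosi and Pirillo [14].)

The third reasoner believes that the $y_t$ are independent tosses of a coin with a uniformly distributed bias. Theorem 1 applies to her too. Had the comet never appeared, however, her prior would have given the history probability $1/(n+1)$, enough to keep pace. Some exception for histories that repeat a short block is thus unavoidable.

None of the three reasoners is open minded. What distinguishes the first is that she has named the exact law in advance, and that under this law long stretches of history recur very often.

## 3 The Induction Problem

### 3.1 Hypotheses and Models

We use the framework of [10]. In each period $t\in\{0,\dots,T-1\}$, with $T\ge3$, there is a characteristic $x_t\in X$ and an outcome $y_t\in Y$. The sets $X$ and $Y$ are finite, non-empty and independent of $T$, and $|Y|\ge2$. Let $Z=X\times Y$ and $d=|Z|$. The state space is $\Omega_T=Z^T$. We write $h_t\in Z^t$ for the first $t$ observations, and $h_t^*=(h_t,x_t)$ for the information available when $y_t$ is predicted.

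A *hypothesis* is a subset of $\Omega_T$. It is *relevant* at $h_t^*$ if it is compatible with $h_t^*$ and some value of $y_t$ would refute it. Let $R(h_t^*)$ be the set of relevant hypotheses. A *model* $\phi_T$ gives each hypothesis a non-negative weight, and is extended to sets of hypotheses by summation.

The set $\mathcal B_T$ of *Bayesian* hypotheses consists of the singletons. The set $\mathcal{CB}_T$ of *case-based* hypotheses consists of the events
$$A_{it,x,x'}=\{x_i=x,\ x_t=x',\ y_i=y_t\},\qquad 0\le i<t<T,\quad x,x'\in X .$$
We study the ratio
$$r_T(h_t^*)=\frac{\phi_T(\mathcal B_T\cap R(h_t^*))}{\phi_T(\mathcal{CB}_T\cap R(h_t^*))}.$$
GSS make three assumptions.

**Assumption 1** *There is $\varepsilon>0$ such that, for all $T$, the weights $\phi_T(\mathcal B_T)$ and $\phi_T(\mathcal{CB}_T)$ exceed $\varepsilon$ and sum to one.*

**Assumption 2 (Open-mindedness)** *There is a polynomial $P$ such that $\phi_T(\{\omega\})\le P(T)\phi_T(\{\omega'\})$ for all $T$ and $\omega,\omega'\in\Omega_T$.*

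**Assumption 3** *There are $s:X\times X\to\mathbb R_{++}$, $\beta\in(0,1]$ and constants $c_T>0$ such that $\phi_T(A_{it,x,x'})=c_T\beta^{t-i}s(x,x')$.*

A *word* $w$ is a non-empty finite string of elements of $Z$, and $|w|$ is its length.

**Definition 1** *Bayesian reasoning* gives way *on a set $\mathcal H$ of words if, for all $\alpha\in(0,1)$ and $\delta>0$, there is $T_0$ such that $r_T(h_t^*)<\delta$ whenever $T>T_0$, $\alpha T\le t<T$ and $h_t\in\mathcal H$.*

The GSS theorem says that, under Assumptions 1–3, Bayesian reasoning gives way on the set of all words.

### 3.2 Laws and Cycles

A measure $\mu$ on $Z^{\mathbb Z}$ is *stationary* if it is invariant under the shift of time. We write $\mu[w]$ for the measure of the event that $w$ occupies dates $0,\dots,|w|-1$. A *law* is an ergodic stationary probability measure.

Every finite stationary measure $\mu$ is a mixture of laws in a unique way. Let $\pi(\nu)$ be the mass that this mixture puts on the single law $\nu$. We say that $\mu$ *singles out* $\nu$ if $\pi(\nu)>0$. At most countably many laws are singled out.

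A word $w=w_0\cdots w_{n-1}$ has *period* $p\ge1$ if $w_i=w_{i+p}$ for $0\le i<n-p$. Let $p(w)\le|w|$ be its least period. For $K\ge2$, we call $w$ *$K$-cyclic* if $|w|>Kp(w)$, so that it runs through one block more than $K$ times. Let
$$\mathcal N_K=\{w:\ |w|\le Kp(w)\}$$
be the set of words that are not $K$-cyclic.

Two occurrences of $w$ in a sequence must start at least $p(w)$ dates apart. Hence every stationary probability measure $\nu$ satisfies
$$\nu[w]\le 1/p(w). \tag{1}$$
On $\mathcal N_K$ this bound is of order $1/|w|$. We give a name to the laws that attain this order.

**Definition 2** *A law $\nu$ is* repetitive *if, for some $K$ and $c>0$, there are arbitrarily long words $w\in\mathcal N_K$ with $\nu[w]\ge c/|w|$.*

The prior of the first reasoner in Section 2 is a repetitive law.

## 4 Dynamics of Reasoning Methods

### 4.1 When Does Bayesian Reasoning Give Way?

Under Assumption 3, the weight of an analogy does not change when both of its dates are shifted. It is natural to treat the prior in the same way. We say that the reasoner *has the stationary prior* $\mu$ if $\mu$ is a stationary probability measure and
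$$\phi_T(\{\omega\})=\phi_T(\mathcal B_T)\,\mu[\omega]\qquad\text{for all $T$ and }\omega\in\Omega_T .$$
The following assumption covers these reasoners, open-minded reasoners, and mixtures of the two.

**Assumption 2′** *There are a finite stationary measure $\mu$, possibly zero, and a polynomial $P$ such that*
$$\phi_T(\{\omega\})\le\mu[\omega]+P(T)d^{-T}\qquad\text{for all $T$ and }\omega\in\Omega_T .$$

Summing the inequality in Assumption 2 over $\omega'$ shows that Assumptions 1 and 2 imply Assumption 2′ with $\mu=0$. We consider two conditions on $\mu$, one concerning laws and the other cycles:

**(L)** $\mu$ singles out no repetitive law.

**(C)** $n\cdot\max\{\mu[w]:|w|=n,\ w\text{ is 2-cyclic}\}\to0$ as $n\to\infty$.

**Theorem 1** *Let Assumptions 1, 2′ and 3 hold.*

*(a) If (L) holds, then Bayesian reasoning gives way on $\mathcal N_K$ for every $K$.*

*(b) If (L) and (C) hold, then it gives way on the set of all words.*

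*(c) If the reasoner has the stationary prior $\mu$, then the converses of (a) and (b) also hold.*

The GSS theorem follows from part (b) with $\mu=0$. The next result shows that (L) asks very little.

**Proposition 1** *A repetitive law has zero entropy and gives probability zero to periodic sequences. Consequently, (L) holds in each of the following cases:*

*(i) $\mu$ singles out no law;*

*(ii) every law that $\mu$ singles out has positive entropy or is periodic;*

*(iii) $\mu$ is a mixture of stationary Markov chains of finite, possibly unbounded, orders.*

Case (iii) includes every exchangeable prior, and places no restriction on the mixing distribution. Case (i) can be read as open-mindedness about laws rather than states. It involves no bound on densities or on ratios of probabilities.

The reason for Theorem 1 is the following estimate, which is uniform over words.

**Proposition 2** *For every finite stationary measure $\mu$,*
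$$\lim_{n\to\infty}\ \max_{w\in Z^n}\ p(w)\Big(\mu[w]-\sup_\nu\pi(\nu)\nu[w]\Big)=0 .$$

Intuitively, a case-based hypothesis must name the date to which it applies, and this costs it a factor of $T$. A stationary prior pays the same price on a non-cyclic history: by (1), it must spread its belief over the many dates at which that history might have begun. So far the two methods are tied. But a long history also reveals frequencies, and the prior must have bet on these as well. Only a law that has been singled out can pay this second price out of a bounded factor.

The sets $\mathcal N_K$ do not depend on the prior, and membership can be checked on the data alone. For example, if the first $n$ binary digits of $\sqrt2-1$ have period $p$, then $\sqrt2$ is within $2^{-n}$ of a fraction with denominator $2^p-1$, which forces $n\le2p+2$. Thus every prior in Proposition 1 gives way along these digits, whatever their frequencies may be.

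GSS [10, Section 5.3] suggest that Bayesian reasoning can be protected by knowing the process up to a few parameters. Theorem 1 qualifies this suggestion. If the resulting prior is stationary and atomless over laws, such knowledge offers no protection outside cyclic histories, even when it is correct.

### 4.2 Can the Conclusion Be Strengthened?

Part (a) of Theorem 1 excludes cyclic histories and gives no rate of convergence. Neither feature can be removed.

**Proposition 3** *Let $\mathcal H$ be an infinite set of words.*

*(a) If $\mathcal H$ is contained in no $\mathcal N_K$, there is a stationary prior satisfying (L) with which, under Assumptions 1 and 3, Bayesian reasoning does not give way on $\mathcal H$.*

*(b) For every positive sequence $g(n)\to0$, there is a stationary prior $\mu$ satisfying (L) such that $\mu[w]\ge g(|w|)/|w|$ for infinitely many $w\in\mathcal H$.*

Hence the sets on which all stationary priors satisfying (L) give way are exactly the subsets of the sets $\mathcal N_K$. Moreover, Theorem 1(a) would be false if the case-based weights were multiplied by any factor that vanishes with $T$, however slowly.

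It also matters that $\mu$ does not depend on $T$. Otherwise the reasoner could take any state in $\Omega_T$, repeat it periodically with a uniform phase, and so give each of its histories probability at least $1/T$.

### 4.3 When Does Bayesian Reasoning Persist?

We now fix an infinite sequence of observations $\omega=\omega_0\omega_1\cdots$, with histories $h_n(\omega)$, and again call it a state. It is *periodic* if there is $p\ge1$ with $\omega_{i+p}=\omega_i$ for all $i\ge0$. Let $r_T(\omega)=r_T(h^*_{T-1}(\omega))$ be the ratio at the last prediction. Bayesian reasoning *persists* at $\omega$ if $\liminf_T r_T(\omega)>0$. It *takes over* if $r_T(\omega)\to\infty$.

At a periodic state, a stationary prior that singles out the corresponding periodic law takes over. The cyclical example in [10, Section 5.3] is of a similar kind. The next theorem deals with all other states, including those that have cyclic histories.

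**Theorem 2** *Let Assumptions 1 and 3 hold, let the reasoner have the stationary prior $\mu$, and let $\omega$ be a non-periodic state.*

*(a) Bayesian reasoning does not take over at $\omega$. Indeed, $\liminf_n n\mu[h_n(\omega)]\le1/\ln2$.*

*(b) It persists at $\omega$ if and only if there is a law $\nu$ such that*

- *every word $u$ has limiting frequency $\nu[u]$ in $\omega$;*
- *$\mu$ singles out $\nu$; and*
- *$\inf_n n\,\nu[h_n(\omega)]>0$.*

*(c) Any such law $\nu$ is repetitive and is not mixing.*

Part (b) separates what is required of the world from what is required of the reasoner. The world must have limiting frequencies, and its first $n$ observations must recur with frequency at least of order $1/n$, for every $n$. The reasoner must have put positive probability on exactly those frequencies. Nothing else about her prior matters.

### 4.4 Arbitrary Priors

An unrestricted prior can be concentrated on any given state, so nothing can be said about it history by history. GSS remark that probabilistic assumptions about the data could substitute for open-mindedness. For stationary data, we can say exactly which assumption is needed on non-cyclic histories. In part (a) below, the prior may vary freely with $T$ and may be chosen with full knowledge of the process.

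**Theorem 3** *Let the data be drawn from a stationary probability measure $\lambda$.*

*(a) The following are equivalent:*

- *(i) $\lambda$ singles out no repetitive law.*
- *(ii) For all models satisfying Assumptions 1 and 3, and all $\alpha\in(0,1)$, $\delta>0$ and $K$,*
$$\lim_{T\to\infty}\lambda\big(h_t\in\mathcal N_K\text{ and }r_T(h_t^*)\ge\delta\text{ for some }t\in[\alpha T,T)\big)=0 .$$

*(b) Suppose that $\lambda$ is mixing and gives probability zero to periodic states. Let Assumptions 1 and 3 hold, with $\phi_T(\{\omega\})=\phi_T(\mathcal B_T)\rho[\omega]$ for a probability measure $\rho$ on $Z^{\mathbb N}$, stationary or not. Then, almost surely, Bayesian reasoning does not persist.*

Neither part requires noise in the data: $\lambda$ may have zero entropy.

## 5 Discussion

### 5.1 Symbolic Dynamics

Probabilities of order $1/n$ for words of length $n$ are a familiar threshold in symbolic dynamics. Boshernitzan [1, 2] used them to bound the number of ergodic measures of a subshift. Our Lemma 2 is a version of this argument for an arbitrary finite stationary measure. Closely related lemmas for ergodic measures appear in Damron and Fickenscher [6, Section 3] and in Burguet and Shi [3, Section 7]. Repetitiveness is a symbolic relative of the local rank one property studied by Ferenczi [7].

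The proof of Theorem 2 borrows three further ideas. Inequality (5) is a variant of Kac's [12] return-time argument. The device of following a periodic stretch until it breaks is used by Cyr and Kra [5], who credit it to Epifanio, Koskas and Mignosi. Mixing is excluded through partial rigidity, as in Katok [13] and Creutz [4]. Those two papers concern systems with few words of a given length. Here the prior may have full support, and we have information only about the histories of one state.

### 5.2 Other Competitors and the Infinite Horizon

Parts (a) and (b) of Theorem 1 use only one fact about the case-based hypotheses, namely that their relevant weight at $t\ge\alpha T$ is at least a constant times $1/T$. They apply equally to any competitor with this property, such as the uniformly weighted regime-change rules of [10, Section 5.2].

With an infinite horizon, as in [11], the case-based weights must be summable over dates, and so cannot remain of order $1/t$. Open-minded priors still give way to polynomially decaying competitors, but Theorem 1(a) does not carry over. Suppose the relevant case-based weight is bounded by a non-increasing summable sequence. It is then $o(1/t)$, and Proposition 3(b) provides, for any given state, a prior satisfying (L) that matches it infinitely often. The finite-horizon model thus lies exactly at the boundary where a qualitative condition such as (L) is enough.

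## 6 Appendix: Proofs

We use the ergodic theorem, the ergodic decomposition and the Shannon–McMillan theorem (see Shields [15]). We also use two facts about periods.

**(F1)** A word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$ (Fine and Wilf [8]).

**(F2)** If a word has period $q$, and a subword of length at least $q$ has a period $g$ that divides $q$, then the whole word has period $g$.

Fact (F2) holds because the word is a piece of the periodic repetition of any $q$ consecutive letters in it.

We say that $w$ *occurs at* $i$ in a sequence $z$ if $z_i\cdots z_{i+|w|-1}=w$. As noted before (1), the events that $w$ occurs at $i$ and that it occurs at $i'$ are disjoint when $0<|i-i'|<p(w)$.

### 6.1 The Ratio of Weights

Let $b_T(h)$ be the total weight of the singletons compatible with a history $h$. Let $S=\sum_{x,x'}s(x,x')$, $\check s=\min s$ and $\kappa=S/(\varepsilon\check s)$. For a set of words $\mathcal H$, put
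$$M_n^\mu(\mathcal H)=n\cdot\max\{\mu[w]:w\in\mathcal H,\ |w|=n\},\qquad\max\varnothing=0 .$$

**Lemma 1** *Under Assumptions 1 and 3, for $\alpha T\le t<T$,*
$$\frac T4\,b_T(h_t^*)\le r_T(h_t^*)\le\frac{\kappa T}{\alpha}\,b_T(h_t^*). \tag{2}$$
*If Assumption 2′ also holds and $M_n^\mu(\mathcal H)\to0$, then Bayesian reasoning gives way on $\mathcal H$. The converse holds if the reasoner has the stationary prior $\mu$.*

*Proof.* Since $|Y|\ge2$, every compatible singleton is relevant, so the numerator of $r_T$ is $b_T(h_t^*)$. A compatible hypothesis $A_{it',x,x'}$ can be refuted by $y_t$ if and only if $t'=t$. The denominator is therefore
$$D=c_T\sum_{i<t}\beta^{t-i}s(x_i,x_t).$$
Let $\Gamma_t=\sum_{j=1}^t\beta^j$. The terms of this sum do not increase, so $(t/T)\Gamma_T\le\Gamma_t\le\Gamma_T$ for $t\le T$. Since $\phi_T(\mathcal{CB}_T)=c_TS\sum_{t<T}\Gamma_t$ lies between $\varepsilon$ and $1$,
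$$\frac{\varepsilon}{ST\Gamma_T}\le c_T\le\frac{2}{S(T-1)\Gamma_T}.$$
Together with $c_T\check s\Gamma_t\le D\le c_TS\Gamma_T$, this gives $\alpha/(\kappa T)\le D\le4/T$, and (2) follows.

Assumption 2′ gives $b_T(h_t^*)\le b_T(h_t)\le\mu[h_t]+|P(T)|d^{-t}$. For $h_t\in\mathcal H$ we obtain
$$r_T(h_t^*)\le\frac\kappa\alpha\Big(\frac1\alpha\sup_{n\ge\alpha T}M_n^\mu(\mathcal H)+T|P(T)|d^{-\alpha T}\Big),$$
and the right side tends to zero.

For the converse, take $w\in\mathcal H$ of length $n\ge2$. Let $T=2n$, and let $x$ be the most likely characteristic after $w$. By (2), $r_T(w,x)\ge\varepsilon n\mu[w]/(2|X|)$. Definition 1 with $\alpha=1/2$ then gives $M_n^\mu(\mathcal H)\to0$. ■

### 6.2 Proof of Proposition 2

Let $f_u(w)$ be the number of occurrences of $u$ in $w$, divided by $|w|$. The vector $f(w)=(f_u(w))_u$ belongs to the cube of all functions from words to $[0,1]$, which is compact and metrizable in the product topology. We write $a[u]$ for the coordinates of a point $a$ of the cube, and identify each stationary probability measure with such a point.

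Let $G_a$ be the shift-invariant set of sequences in $Z^{\mathbb Z}$ in which every word $u$ has limiting frequency $a[u]$, both forward and backward in time. By the ergodic theorem, $\mu$-almost every sequence lies in some $G_a$, and
$$\mu(G_a\cap\{u\text{ occurs at }0\})=\mu(G_a)\,a[u]. \tag{3}$$
If $\mu(G_a)>0$, then (3) says that $a=\mu(\cdot\mid G_a)$. This is a stationary probability measure with almost surely constant frequencies, and hence a law. Every law $\nu$ is concentrated on $G_\nu$, so $\pi(\nu)=\mu(G_\nu)$. We write $\pi(a)=\mu(G_a)$ for all $a$.

**Lemma 2** *If $|w^k|\to\infty$ and $f(w^k)\to a$, then*
$$p(w^k)\big(\mu[w^k]-\pi(a)\,a[w^k]\big)\to0 .$$

*Proof.* Let $n_k=|w^k|$, and let $E_k$ be the event that $w^k$ occurs at $-j$ for some $0\le j<p(w^k)$. This is a disjoint union of $p(w^k)$ shifts of one event. By (3) and the invariance of $G_a$, the expression in the lemma equals $\mu(E_k\setminus G_a)$.

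Suppose that $z\in G_{a'}$ belongs to infinitely many $E_k$. For these $k$, the word $w^k$ fills a window $[-j_k,n_k-j_k)$ of $z$, with $0\le j_k<n_k$. Fix a word $u$. The number of its occurrences starting in $[0,i)$ is $i\,a'[u]+o(n)$, uniformly over $0\le i\le n$. The same holds for $[-i,0)$. Adding the two parts of the window, and allowing for at most $|u|$ occurrences that cross its right end, we find that $f_u(w^k)\to a'[u]$ along these $k$. Hence $a'=a$.

Thus almost every sequence outside $G_a$ belongs to only finitely many $E_k$. By dominated convergence, $\mu(E_k\setminus G_a)\to0$. ■

The difference in Proposition 2 is non-negative by (3). If the proposition failed, there would be words of lengths tending to infinity along which the expression is bounded away from zero. Passing to a subsequence on which $f$ converges, we would contradict Lemma 2. ■

### 6.3 Proof of Theorem 1

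We show that, for any finite stationary measure $\mu$,
$$\text{(L)}\iff M_n^\mu(\mathcal N_K)\to0\ \text{ for every }K. \tag{4}$$

Suppose the right side fails. Then there are $K$, $c>0$ and words $w^k\in\mathcal N_K$, of lengths $n_k\to\infty$, with $n_k\mu[w^k]\ge c$. We may assume that $f(w^k)\to a$. Since $n_k\le Kp(w^k)$, Lemma 2 gives
$$\pi(a)\,n_k\,a[w^k]\ge c/2\qquad\text{for all large }k .$$
Hence $\pi(a)>0$, so that $a$ is a law singled out by $\mu$, and the same inequality shows that $a$ is repetitive. Conversely, if $\mu$ singles out a repetitive law $\nu$, then $\mu\ge\pi(\nu)\nu$, and the right side of (4) fails.

Every word is either in $\mathcal N_2$ or 2-cyclic. By (4), conditions (L) and (C) together are therefore equivalent to $M_n^\mu(\text{all words})\to0$. All three parts of the theorem now follow from Lemma 1. ■

### 6.4 Proof of Proposition 1

**Lemma 3** *Let $\nu$ be a repetitive law.*

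*(a) For every $q$, $\nu(p(h_L)\le q)\to0$ as $L\to\infty$.*

*(b) There is $\eta>0$ such that, for arbitrarily large $t$, some set $W\subset\mathcal N_8$ of at most $t$ words of length $t$ satisfies $\nu(h_t\in W)\ge\eta$.*

*Proof.* (a) Otherwise, for some $q'\le q$, the sequence has period $q'$ from date $0$ on with positive probability. The events that it has period $q'$ from date $-j$ on decrease in $j$ and are equally likely. Hence $\nu$ gives positive probability to a two-sided periodic sequence. By ergodicity, it is concentrated on the shifts of that sequence. Words in $\mathcal N_K$ of positive probability then have length at most $Kq$, contrary to repetitiveness.

(b) Take a long word $w\in\mathcal N_K$, of length $n$, with $\nu[w]\ge c/n$. Let $\ell=\lfloor n/(4K)\rfloor$, so that $\ell<p(w)$ and $3\ell\le n$. Put $v=w_\ell\cdots w_{2\ell-1}$ and $q=p(v)$.

Suppose first that $q\ge\ell/4$. Let $t=2\ell$, and let $W$ consist of the subwords of $w$ of length $t$ that start at $0,\dots,\ell-1$. Each contains $v$, and so has least period at least $q\ge t/8$. The events that $w$ occurs at $-j$, for $0\le j<\ell$, are disjoint, and each implies $h_t\in W$. Hence $\nu(h_t\in W)\ge\ell c/n$.

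Suppose next that $q<\ell/4$. Let $t=2q$, and let $W$ consist of the subwords of $v$ of length $t$. There are at most $q$ of them. Each has least period $q$, since by (F1) and (F2) a smaller period would give $v$ a period smaller than $q$. The events that $w$ occurs at $-j$, for $\ell\le j\le3\ell/2$, are disjoint and have total probability at least $\ell c/(2n)$. Each implies that $h_{\lfloor\ell/2\rfloor}$ is a subword of $v$. It therefore implies both $h_t\in W$ and $p(h_{\lfloor\ell/2\rfloor})\le q$. By part (a), the latter forces $q\to\infty$ as $n\to\infty$.

In both cases $t\to\infty$ with $n$, and $\eta=c/(10K)$ works for large $n$. ■

Part (a) shows that $\nu$ gives probability zero to periodic sequences. If $\nu$ had entropy $H>0$, the Shannon–McMillan theorem would bound the probability of any $t$ words of length $t$ by $te^{-Ht/2}+o(1)$, contradicting part (b). This proves the first claim of Proposition 1, and with it cases (i) and (ii).

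In case (iii), suppose that $\mu(G_\nu)>0$. Then some chain in the mixture gives $G_\nu$ positive probability. Thus $\nu$ is an ergodic component of that chain, and is itself a Markov chain of finite order. Either it has a non-deterministic transition, and so positive entropy, or it is periodic. Case (ii) applies. ■

### 6.5 Proof of Proposition 3

We first show that, for any words $w^1,w^2,\dots$, there is a stationary prior $\mu$ satisfying (L) with
$$\mu[w^k]\ge2^{-k-1}/p(w^k)\qquad\text{for all }k .$$

Extend $w^k$ to a two-sided sequence of period $p(w^k)$, and shift it by a uniformly chosen phase. Then replace each letter, independently and with probability $e_k=1/(2|w^k|)$, by a uniformly chosen letter. The resulting measure $\mu_k$ is stationary, and
$$\mu_k[w^k]\ge\frac{(1-e_k)^{|w^k|}}{p(w^k)}\ge\frac1{2p(w^k)},\qquad\mu_k[w]\le(1-e_k/2)^{|w|}\ \text{ for all }w .$$
Let $\mu=\sum_{k\ge1}2^{-k}\mu_k$. If $\mu$ singles out $\nu$, then $\mu_k(G_\nu)>0$ for some $k$, and $\nu\le\mu_k/\mu_k(G_\nu)$ by (3). Thus $\nu[w]$ decays exponentially in $|w|$, uniformly in $w$, and $\nu$ is not repetitive.

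For (a), choose $w^k\in\mathcal H$ with $|w^k|>4^kp(w^k)$. Then $|w^k|\mu[w^k]\to\infty$, and Lemma 1 applies. For (b), choose distinct $w^k\in\mathcal H$ with $g(|w^k|)\le2^{-k-1}$, and use $p(w^k)\le|w^k|$. ■

### 6.6 Proof of Theorem 2

Write $h_n=h_n(\omega)$. By (2) with $\alpha=1/2$,
$$\tfrac\varepsilon4\,T\mu[h_T]\le r_T(\omega)\le2\kappa T\mu[h_{T-1}].$$
Taking over is thus equivalent to $n\mu[h_n]\to\infty$. Since $\mu[h_n]$ is non-increasing, persistence is equivalent to $\inf_n n\mu[h_n]>0$.

**Part (a).** Let $\tau(m)\le\infty$ be the first positive date at which $h_m$ occurs in $\omega$. We claim that
$$\sum_{0\le j<\tau(m)}\mu[h_{m+j}]\le1 . \tag{5}$$
It suffices to show that the events "$h_{m+j}$ occurs at $-j$" are disjoint. If two of them hold, with $j<j'<\tau(m)$, then $h_m$ occurs within $h_{m+j'}$ at position $j'-j$. Since $0<j'-j<\tau(m)$, this is impossible.

It follows from (5) that, for $c>0$,
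$$n\mu[h_n]\ge c\ \text{ for all }n\ge m\quad\Longrightarrow\quad c\ln\big(1+\tau(m)/m\big)\le1 . \tag{6}$$

It remains to show that $\tau(m)\ge m$ for infinitely many $m$. The function $\tau$ is non-decreasing, so this is clear if it is ever infinite. Otherwise it increases infinitely often, because an eventually constant value would be a period of $\omega$.

Let $p=\tau(m-1)<q=\tau(m)$, and suppose that $q\le m-1$. The word $h_{q+m}$ has period $q$. Its prefix $h_{p+m-1}$ also has period $p$, and has length at least $p+q$. By (F1) and (F2), $h_{q+m}$ has period $\gcd(p,q)<q$. This contradicts $\tau(m)=q$. Hence $\tau(m)\ge m$ at every increase of $\tau$, and (6) gives $\liminf_n n\mu[h_n]\le1/\ln2$.

**Part (b).** Sufficiency follows from $\mu\ge\pi(\nu)\nu$. For necessity, suppose that $n\mu[h_n]\ge c>0$ for all $n$.

*Step 1: the end of a cycle.* Let $h_n$ be 2-cyclic, with $p=p(h_n)<n/2$. Let $\bar n>n$ be the least length such that $h_{\bar n}$ does not have period $p$. It exists because $\omega$ is not periodic. We claim that
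$$p(h_{\bar n})\ge\bar n-p,\qquad\text{and hence}\qquad h_{\bar n}\in\mathcal N_2 . \tag{7}$$
If $q=p(h_{\bar n})\le\bar n-1-p$, then $h_{\bar n-1}$ has period $\gcd(p,q)$ by (F1). Since $p$ is the least period of $h_n$, it divides $q$. But then $\omega_{\bar n-1}=\omega_{\bar n-1-q}=\omega_{\bar n-1-p}$, so that $h_{\bar n}$ has period $p$, a contradiction.

*Step 2: every limit point of $f(h_n)$ is a law singled out by $\mu$.* Let $f(h_{n_k})\to a$. Suppose first that, along a subsequence, all $h_{n_k}$ belong to one set $\mathcal N_K$. Then $p(h_{n_k})\mu[h_{n_k}]\ge c/K$ along it, and Lemma 2 rules out $\pi(a)=0$.

Otherwise $p_k/n_k\to0$, where $p_k=p(h_{n_k})$. The words $h_{n_k}$ and $h_{\bar n_k-1}$ are prefixes of the same sequence of period $p_k$. In each of them, $f_u$ is within $(p_k+|u|)/n_k$ of the frequency of $u$ in that sequence. Moreover, $|f_u(h_{n+1})-f_u(h_n)|\le1/(n+1)$ for all $n$. Hence $f(h_{\bar n_k})\to a$. By (7), the first case applies to the words $h_{\bar n_k}$.

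*Step 3: the frequencies converge.* Fix a word $u$. The increments of the bounded sequence $f_u(h_n)$ tend to zero, so its limit points form an interval. By compactness and Step 2, each of them equals $\nu[u]$ for one of the countably many laws that $\mu$ singles out. The interval is therefore a single point. Thus $f(h_n)$ converges, and its limit is a law $\nu$ with $\pi(\nu)>0$.

*Step 4: the lower bound on $\nu[h_n]$.* Lemma 2 and $\pi(\nu)\le1$ give
$$\nu[h_n]\ge c/(2n)\qquad\text{for all large $n$ with }h_n\in\mathcal N_2 .$$
Now let $n$ be large and $h_n$ be 2-cyclic, with $p$ and $\bar n$ as in Step 1. Let $J\ge1$ be the number of integers $j\ge0$ with $jp+n\le\bar n-1$. Then $Jp\ge\bar n-n$, and so $2Jn\ge Jp+n\ge\bar n$.

For these $j$, the events that $h_{\bar n}$ occurs at $-jp$ are disjoint by (7). Each implies that $h_n$ occurs at $0$, because $h_{\bar n-1}$ has period $p$. Therefore
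$$\nu[h_n]\ge J\nu[h_{\bar n}]\ge\frac{Jc}{2\bar n}\ge\frac c{4n}.$$
Since $\nu[h_n]$ is non-increasing, it is positive for the finitely many remaining $n$. Hence $\inf_n n\nu[h_n]>0$.

**Part (c).** Let $n\nu[h_n]\ge c'>0$ for all $n$. By (7), infinitely many $h_n$ belong to $\mathcal N_2$, so $\nu$ is repetitive.

Applying (6) to $\nu$ gives $m+\tau(m)\le e^{1/c'}m$ for all $m$. Take one of the infinitely many $m$ with $\tau=\tau(m)\ge m$. The word $h_{m+\tau}$ has least period $\tau$, by the definition of $\tau(m)$. The events that it occurs at $-j$, for $0\le j\le m/2$, are thus disjoint. On each of them, $z_i=z_{i+\tau}$ for all $0\le i<m/2$. Their total probability is at least
$$\frac m2\cdot\frac{c'}{m+\tau}\ge\frac{c'e^{-1/c'}}2=:\gamma .$$
Consequently, for every $L$,
$$\limsup_{k\to\infty}\ \nu\big(z_0\cdots z_{L-1}=z_k\cdots z_{k+L-1}\big)\ge\gamma .$$
If $\nu$ were mixing, the left side would equal $\sum_{|u|=L}\nu[u]^2\le\max_{|u|=L}\nu[u]$. Fix $q>1/\gamma$. Words with $p(u)>q$ have $\nu[u]<\gamma$ by (1). For large $L$, the remaining words of length $L$ have total probability below $\gamma$ by Lemma 3(a). This is a contradiction. ■

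### 6.7 Proof of Theorem 3

**Part (a).** Assume (i). Let $V$ be the set of words $w\in\mathcal N_K$ with $\alpha T\le|w|<T$ and $b_T(w)\ge\alpha\delta/(\kappa T)$. Let $V_0$ consist of the members of $V$ that have no proper prefix in $V$. By (2), the event in (ii) implies that the data begin with a word in $V$, and hence with one in $V_0$.

No state begins with two different words of $V_0$, so $|V_0|\le\kappa T/(\alpha\delta)$. The probability of the event is therefore at most
$$\frac{\kappa T}{\alpha\delta}\cdot\frac1{\alpha T}\,\sup_{n\ge\alpha T}M_n^\lambda(\mathcal N_K),$$
which tends to zero by (4) applied to $\lambda$.

Conversely, suppose that $\lambda$ singles out a repetitive law $\nu$. Give each mode of reasoning weight $1/2$, with case-based weights as in Assumption 3. For each large $t$ provided by Lemma 3(b), with its set $W$, let $T=2t$ and spread the Bayesian weight uniformly over the states that begin with a word in $W$. For all other $T$, spread it uniformly over $\Omega_T$.

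If $T=2t$ and $h_t\in W$, then
$$b_T(h_t^*)=\frac1{2|W||X|}\ge\frac1{T|X|},$$
and (2) gives $r_T(h_t^*)\ge1/(4|X|)$. This happens with $\lambda$-probability at least $\lambda(G_\nu)\eta$, for infinitely many $T$. Hence (ii) fails with $\alpha=1/2$ and $K=8$.

**Part (b).** The measure $\lambda$ is ergodic and so singles out only itself. Since it is mixing, parts (b) and (c) of Theorem 2, applied to the prior $\lambda$, give $\liminf_n n\lambda[h_n(\omega)]=0$ at every non-periodic state, and hence almost surely. The ratio $\rho[h_n]/\lambda[h_n]$ is a non-negative supermartingale under $\lambda$, and so is almost surely bounded. Thus $\liminf_n n\rho[h_n]=0$ almost surely, and (2) completes the proof. ■
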